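# A square-root law for multi-arm cluster randomized trials with estimated intracluster correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

Power-optimal designs for multi-arm cluster randomized trials are derived as though the intracluster correlations (ICCs) used in planning will be known in the analysis. They give almost no clusters to an arm whose planning ICC is near zero. We ask which design is optimal when the test must keep its level for unknown ICCs. For normal responses, and with the power requirement expressed through the noncentrality parameter, we determine the minimum number of clusters over all allocations, cluster sizes and valid tests. Our formula has a bounded error, uniformly in the planning ICCs. If $m$ clusters suffice for known ICCs, and some but not all planning ICCs are zero, then each zero-ICC arm needs order $\sqrt m$ clusters and the trial needs order $\sqrt m$ additional clusters. Both constants are explicit. We give a design and a test that attain them, and show that tests of the Welch–James type cannot do so with three or more arms. The order $\sqrt m$ persists when the power requirement is expressed only through the range of the treatment means.

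## 1. Introduction

A cluster randomized trial (CRT) uses two resources, clusters and individuals, and its arms need not share them equally. For two arms, Copas and Hooper (2021) showed that the arm with the larger ICC should receive more clusters of smaller size. Wani and Singh (2026) solved the corresponding problem for any number of arms. Their maximin (MM) design maximizes the smallest noncentrality parameter (NCP) of the quasi-score test of homogeneity.

The NCP treats the ICCs as known. By this measure, one large cluster in an arm with zero ICC is as good as many small ones. In the reanalysis of the SCORE trial by Wani and Singh, one arm accordingly receives about 0.1% of the clusters, with a cluster size above 4000. They note that this cannot be implemented and suggest imposing a minimum number of clusters per arm.

The difficulty is also statistical. A planning value of zero is only a forecast, and the analysis must rule out a small positive ICC as the explanation of an apparent treatment effect. Clusters are needed for this purpose even when the forecast is exactly right. We therefore ask how many clusters are needed, and where they should be placed, if the power is evaluated at the planning ICCs but the level must hold at all ICCs.

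Earlier work suggests a bounded correction. Estimating a normal variance costs a bounded number of observations (Hodges and Lehmann, 1970; Guenther, 1981). For two-arm CRTs with fixed cluster sizes, Candel and van Breukelen (2015) recommend, on numerical evidence, adding a fixed small number of clusters to each arm. For the analysis, Welch (1947, 1951) and James (1951) corrected the critical values for estimated unequal variances, and Pfanzagl (1974) established higher-order optimality of Welch's two-sample test. These testing results take the sample sizes as given.

We show that a bounded correction is not enough once cluster sizes are optimized. We first find the second-order power envelope of all valid tests for any number of arms. We then optimize the design against this envelope, which gives the minimum number of clusters to within a constant. To our knowledge, neither this solution nor the resulting square-root law has appeared before.

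Section 2 sets up the problem, and Section 3 gives the optimal test and design. Section 4 treats a weaker power requirement. Sections 5 and 6 contain an example and a discussion. All proofs are in the Appendix.

## 2. Model formulation and design criterion

### 2.1. Model

The arms are indexed by $\ell\in\mathcal S=\{0,\dots,K\}$, with $K\ge1$. Arm $\ell$ has an integer number $m_\ell\ge1$ of clusters, each of size $n_\ell$. Put
$$m=\sum_\ell m_\ell,\qquad \pi_\ell=m_\ell/m,\qquad t_\ell=\pi_\ell n_\ell,\qquad \nu_\ell=m_\ell-1 .$$
As in Wani and Singh (2026), cluster sizes are positive real numbers and the average size $\sum_\ell t_\ell=\eta$ is fixed.

Responses in arm $\ell$ are normal with mean $\theta_\ell$, variance one and exchangeable ICC $\rho_\ell\in[0,1)$. Let
$$v_\ell=\frac{\rho_\ell}{\pi_\ell}+\frac{1-\rho_\ell}{t_\ell},\qquad V_\ell=\frac{v_\ell}{m}.$$
The data reduce to the independent statistics
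$$X_\ell\sim N(\theta_\ell,V_\ell),\qquad \hat V_\ell\sim V_\ell\,\chi^2_{\nu_\ell}/\nu_\ell,\qquad W_\ell\sim(1-\rho_\ell)\chi^2_{m_\ell(n_\ell-1)_+}.$$
These are the arm mean, its between-cluster variance estimate, and the within-cluster sum of squares. A statistic with no degrees of freedom is absent. For noninteger cluster sizes, these distributions define the model.

From now on $\boldsymbol\rho$ denotes the planning ICCs, at which $\boldsymbol v$, $\boldsymbol V$ and all powers are evaluated. A test is *valid* if it rejects with probability at most $\alpha$ whenever $\theta_0=\dots=\theta_K$, whatever the true ICCs are.

### 2.2. Design criteria

The alternatives of interest form the set $\Delta_\delta=\{\boldsymbol\theta:\max_{i,j}|\theta_i-\theta_j|\ge\delta\}$. The NCP and its minimum over $\Delta_\delta$ are
$$\phi(\boldsymbol\theta)=\min_{s}\sum_\ell\frac{(\theta_\ell-s)^2}{V_\ell},\qquad \phi_{\min}=\frac{m\delta^2}{\Gamma(\boldsymbol v)},\quad\text{where }\Gamma(\boldsymbol v)=\max_{i<j}(v_i+v_j).$$
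Fix a target power $1-\beta\in(\alpha,1)$.

**Definition 1.** A design is *adequate* if some valid test has power at least $1-\beta$ at every $\boldsymbol\theta$ with $\phi(\boldsymbol\theta)\ge\phi_{\min}$.

**Definition 2.** A design is *weakly adequate* if some valid test has power at least $1-\beta$ on $\Delta_\delta$.

Definition 1 asks for the guarantee that an NCP calculation promises, without restricting the form of the test. The two definitions coincide when $K=1$.

Let $q=\chi^2_{K,1-\alpha}$ and $\mathcal P(\lambda)=\Pr\{\chi^2_K(\lambda)>q\}$, and define $\phi^*$ by $\mathcal P(\phi^*)=1-\beta$. We write
$$\gamma=\frac{\delta^2}{\phi^*},\qquad \kappa=\frac{q}{2K^2},\qquad p_\ell=1-\frac{v_\ell^{-1}}{\sum_jv_j^{-1}},\qquad \epsilon=\sum_\ell\frac1{m_\ell},\qquad D=\sum_\ell\frac{p_\ell^2}{m_\ell}.$$

Throughout, $\boldsymbol\rho\in[0,\bar\rho]^{K+1}$ for a fixed $\bar\rho<1$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they and the $O$-terms depend only on $K,\alpha,\beta,\eta,\bar\rho$ and on constants named in the hypotheses.

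### 2.3. The maximin design for known ICCs

If the ICCs were known, a design would be adequate exactly when $\phi_{\min}\ge\phi^*$. This is the problem solved by Wani and Singh (2026). We restate their solution in a form that allows zero ICCs.

Let $H_{\ell j}=\sqrt{\rho_\ell\rho_j}+\sqrt{(1-\rho_\ell)(1-\rho_j)}/\eta$, and let $\boldsymbol\omega$ maximize
$$\sum_{\ell,j}H_{\ell j}\sqrt{\omega_\ell\omega_j}\quad\text{over}\quad\Omega=\Big\{\boldsymbol\omega\in[0,1]^{K+1}:\sum_\ell\omega_\ell=2\Big\}.$$
Call the maximum $\Gamma^*$. Every $\omega_\ell$ is positive, because the objective has infinite slope at a zero coordinate. Put
$$\bar a_\ell=\sqrt{\omega_\ell\rho_\ell},\qquad b_\ell=\sqrt{\omega_\ell(1-\rho_\ell)},\qquad \bar A=\sum_\ell\bar a_\ell,\qquad B=\sum_\ell b_\ell .$$
The gradient of the objective at $\boldsymbol\omega$ has components $v_\ell^*=(\bar a_\ell\bar A+b_\ell B/\eta)/\omega_\ell$. Since $\Gamma(\boldsymbol v)=\max_{\boldsymbol\omega'\in\Omega}\sum_\ell\omega'_\ell v_\ell$, the first-order condition gives
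$$\Gamma(\boldsymbol v^*)=\sum_\ell\omega_\ell v_\ell^*=\bar A^2+B^2/\eta=\Gamma^*.\tag{1}$$
In particular $v_\ell^*\le C$, and hence $\omega_\ell\ge c$.

By the Cauchy–Schwarz inequality, every design has $\Gamma(\boldsymbol v)\ge\sum_\ell\omega_\ell v_\ell\ge\Gamma^*$. Equality holds at $\pi_\ell^*=\bar a_\ell/\bar A$ and $t_\ell^*=\eta b_\ell/B$, understood as a limit when some ICCs vanish. The number of clusters required for known ICCs is therefore
$$m_{\rm MM}=\Gamma^*/\gamma .$$

Let $p_\ell^*$ be the value of $p_\ell$ at $\boldsymbol v^*$. In Case 1 of Wani and Singh, the unit principal eigenvector $\boldsymbol e$ of $\mathbf H$ has all $e_\ell^2\le1/2$. Then $\omega_\ell=2e_\ell^2$, $\Gamma^*$ is twice the largest eigenvalue, and $p_\ell^*=K/(K+1)$.

## 3. Designs under the noncentrality criterion

### 3.1. Optimal tests

Our test keeps the planning weights in the statistic and uses the estimated variances only in the critical value. This is also the form of the ANOVA-type test of Brunner, Dette and Munk (1997). The critical value is obtained by the series method of Welch (1947), with an extra term that makes the test exactly valid.

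Let $\|\cdot\|$ be a nonzero seminorm on $\mathbb R^{K+1}$ with $\|\mathbf 1\|=0$. Let $F(\boldsymbol y,x)$ be the probability that $\|\boldsymbol X\|^2>e^x$ when the $X_\ell$ are independent $N(0,e^{y_\ell})$. Define $x(\boldsymbol y)$ by $F(\boldsymbol y,x(\boldsymbol y))=\alpha$, and set
$$\psi(\boldsymbol y)=\sum_\ell\frac1{\nu_\ell}\Big(x_\ell-x_{\ell\ell}-\frac{F_{xx}}{F_x}x_\ell^2\Big).$$
Here $x_\ell$ and $x_{\ell\ell}$ are partial derivatives with respect to $y_\ell$, and the derivatives of $F$ are taken at $(\boldsymbol y,x(\boldsymbol y))$. With $\hat y_\ell=\log\hat V_\ell$, the *calibrated test* rejects when
$$\log\|\boldsymbol X\|^2>x(\hat{\boldsymbol y})+\psi(\hat{\boldsymbol y})+C_0\epsilon^2.\tag{2}$$
The constant $C_0$ depends only on $K$ and $\alpha$.

**Theorem 3.1.** *Consider designs with $\Gamma(\boldsymbol v)\le\bar\Gamma$, where $\bar\Gamma$ is fixed. There are constants $c,C,\epsilon_0>0$ for which the following statements hold.*

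*(i) If $\epsilon\le\epsilon_0$ and $\phi^*/\phi_{\min}\le1-\kappa D-C\epsilon^2$, then the design is adequate. The required power is attained by test (2) with $\|\boldsymbol X\|^2=\phi(\boldsymbol X)$.*

*(ii) Every adequate design satisfies*
$$\frac{\phi^*}{\phi_{\min}}\le1-\kappa D+C\epsilon^2+\frac Cm\qquad\text{and}\qquad\frac{\phi^*}{\phi_{\min}}\le1-c\epsilon+\frac Cm.\tag{3}$$

The sum $D$, with $\nu_\ell$ in place of $m_\ell$, is familiar from the degrees of freedom of Welch (1951). The theorem shows that it also measures a loss that no valid test avoids.

The lower bound uses validity only at ICCs within $O(1/m)$ of the planning values, and it allows the response variance to be known. Test (2), on the other hand, remains valid for arbitrary unknown arm-specific variances.

### 3.2. Optimal designs

Define
$$a_\ell=\sqrt{\omega_\ell\rho_\ell+\kappa\gamma p_\ell^{*2}},\qquad A=\sum_\ell a_\ell,\qquad M=\frac{A^2+B^2/\eta}{\gamma}.\tag{4}$$
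For a given total $m$, the *corrected MM design* is constructed in two steps.

**Step 1.** Choose integers $m_\ell$ with sum $m$ and $|m_\ell-ma_\ell/A|<1$.

**Step 2.** Set $n_\ell=t_\ell/\pi_\ell$, where $t_\ell=(1-\rho_\ell)/(zv_\ell^*-\rho_\ell/\pi_\ell)$. Here $z$ is the unique number for which the $t_\ell$ are positive and sum to $\eta$.

**Theorem 3.2.** *There are constants $C,\delta_0>0$ such that the following statements hold for all $\delta\le\delta_0$ and all $\boldsymbol\rho\in[0,\bar\rho]^{K+1}$.*

*(i) The corrected MM design is adequate for every integer $m\ge M+C$.*

*(ii) No design with $m<M-C$ is adequate.*

*(iii) For fixed $C_1$, every adequate design with $m\le M+C_1$ satisfies $|m_\ell-ma_\ell/A|=O(\sqrt{m_\ell}/A)$ for all $\ell$.*

The formula can be written in terms of the original MM design. Let $w=\bar A^2/\Gamma^*$ be the between-cluster share of $\Gamma^*$. If $\boldsymbol\rho\neq\mathbf 0$, then
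$$M=(1-w)\,m_{\rm MM}+\Big(\sum_\ell\sqrt{w\,m_{\rm MM}\,\pi_\ell^{*2}+\kappa p_\ell^{*2}}\Big)^2,\tag{5}$$
and clusters are allocated in proportion to the square roots in (5).

For fixed positive ICCs, $M-m_{\rm MM}$ stays bounded, in agreement with the classical corrections. Zero ICCs behave differently.

**Corollary 3.2.1.** *Fix $\boldsymbol\rho$, and suppose that $\mathcal Z=\{\ell:\rho_\ell=0\}$ is neither empty nor all of $\mathcal S$. As $\delta\to0$, the least number of clusters in an adequate design is*
$$m_{\rm MM}+2\sqrt{\kappa\,w\,m_{\rm MM}}\;\sum_{\ell\in\mathcal Z}p_\ell^*+O(1).$$
*Every adequate design of this size has*
$$m_\ell=p_\ell^*\sqrt{\kappa\,m_{\rm MM}/w}+O(m_{\rm MM}^{1/4}),\qquad\ell\in\mathcal Z .$$
*The $O$-terms here may depend on $\boldsymbol\rho$.*

In Case 1, a zero-ICC arm should thus receive about
$$\frac1{K+1}\sqrt{\frac{q\,m_{\rm MM}}{2w}}$$
clusters. A fixed minimum is not an efficient substitute. By (3), an adequate design with only $k$ clusters in some arm needs $m\ge(1+c/k)m_{\rm MM}-C$.

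The usual analysis puts the estimated variances into the statistic, giving $\hat Q=\min_s\sum_\ell(X_\ell-s)^2/\hat V_\ell$. The tests of James (1951) and Welch (1951) compare $\hat Q$ with a critical value $q+O(\epsilon)$. For $K\ge2$, no valid test of this form is optimal.

**Theorem 3.3.** *Let $M'$ be defined by (4) with $\kappa$ replaced by $\kappa'=3K\kappa/(K+2)$. Suppose that a design meets Definition 1 with a valid test that rejects when $\hat Q>\hat q(\hat{\boldsymbol V})$, where $|\hat q-q|\le C_1\epsilon$. Then $m\ge M'-O(m_{\rm MM}^{1/4})$ as $\delta\to0$.*

In the setting of Corollary 3.2.1, such tests asymptotically need at least $\sqrt{3K/(K+2)}$ times as many additional clusters.

## 4. Designs under the range criterion

For $K\ge2$, a test can gain power on $\Delta_\delta$ by giving up power elsewhere; see Hayter and Hurn (1992). One might hope that this freedom removes the square-root term. To decide this, we give the same freedom to the benchmark with known ICCs.

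Let $\mathcal D(\boldsymbol V)$ be the infimum of $d^2$ such that, with $\boldsymbol V$ known, some level-$\alpha$ test has power at least $1-\beta$ on $\Delta_d$. By scaling, $\mathcal D(\boldsymbol V)=\mathcal D(\boldsymbol v)/m$. Let $\mathcal D^*$ be the infimum of $\mathcal D(\boldsymbol v)$ over all positive $(\boldsymbol\pi,\boldsymbol t)$ with sums $1$ and $\eta$. The counterpart of $m_{\rm MM}$ is $m_{\rm R}=\mathcal D^*/\delta^2$.

**Theorem 4.1.** *Fix $\boldsymbol\rho$ as in Corollary 3.2.1, and allow constants to depend on it. For small $\delta$, the least number of clusters in a weakly adequate design lies between $m_{\rm R}+c\sqrt{m_{\rm R}}$ and $m_{\rm R}+C\sqrt{m_{\rm R}}$. Moreover, for fixed $C_1$, every weakly adequate design with $m\le m_{\rm R}+C_1\sqrt{m_{\rm R}}$ satisfies*
$$c\sqrt{m_{\rm R}}\le m_\ell\le C\sqrt{m_{\rm R}},\qquad\ell\in\mathcal Z.$$

## 5. Numerical studies

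Consider four arms with $\boldsymbol\rho=(0,0.05,0.05,0.05)^{\rm T}$, $\eta=25$, $\alpha=0.05$ and power $0.8$. Case 1 applies, with $q=7.815$, $\phi^*=10.903$, $\Gamma^*=0.5656$ and $w=0.492$. The MM allocation is $(0,1/3,1/3,1/3)^{\rm T}$, which gives the control arm no clusters.

Table 1 evaluates our formulas without their remainder terms. It does not report simulated powers.

**Table 1.** Numbers of clusters before rounding.

| $\delta$ | Known ICCs, $m_{\rm MM}$ | Estimated ICCs, $M$ | Control arm | Each other arm | Welch–James bound, $M'$ |
|---|---|---|---|---|---|
| 0.3 | 68.5 | 76.9 | 5.9 | 23.7 | 81.0 |
| 0.2 | 154.2 | 165.3 | 8.8 | 52.2 | 170.4 |
| 0.1 | 616.6 | 636.3 | 17.5 | 206.3 | 644.3 |

When $m_{\rm MM}$ grows ninefold, the number of control clusters triples. For comparison, equal ICCs give $M=m_{\rm MM}+q/2$, an addition of 3.9 clusters at every $\delta$. With two arms, this last expression is the rule of Guenther (1981).

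## 6. Summary and Discussion

Clusters reduce the variance of an arm mean, and they also allow that variance to be estimated. The NCP accounts only for the first role. The two terms under each square root in (5) correspond to the two roles, and they are comparable when $\rho_\ell$ is of order $1/m$. Because Theorem 3.2 is uniform in $\boldsymbol\rho$, it covers this transition, and a zero planning ICC need not be replaced by an arbitrary small number.

The results have three limitations. First, the remainder in Theorem 3.2 has not been evaluated numerically, and it depends on $\eta$. In a small trial with very large clusters, such as SCORE, it may be comparable with the correction itself. Second, we assume normal responses and do not prove a version for binary outcomes. Third, under Definition 2 with $K\ge2$, we obtain the order of the correction but not its constant.

## Appendix

### Preliminaries

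Let the columns of the $(K+1)\times K$ matrix $\mathbf O$ be an orthonormal basis of the orthogonal complement of $(V_\ell^{-1/2})_{\ell\in\mathcal S}$. Its rows $\boldsymbol o_\ell^{\rm T}$ satisfy $|\boldsymbol o_\ell|^2=p_\ell$. Put
$$\boldsymbol\mu(\boldsymbol\theta)=\sum_\ell V_\ell^{-1/2}\theta_\ell\boldsymbol o_\ell,\qquad \boldsymbol Z=\boldsymbol\mu(\boldsymbol X),\qquad T=|\boldsymbol Z|^2=\phi(\boldsymbol X).$$
At the planning ICCs, $\boldsymbol Z\sim N(\boldsymbol\mu,\mathbf I_K)$ with $|\boldsymbol\mu|^2=\phi(\boldsymbol\theta)$.

If $\Gamma(\boldsymbol v)\le\bar\Gamma$, then $(1-\bar\rho)/\eta\le v_\ell\le\bar\Gamma$. On this set $t_\ell\ge c$, $p_\ell\ge c$, and $p_\ell$ is a Lipschitz function of $\boldsymbol v$.

Let $f_K$ be the $\chi^2_K$ density. The $\chi^2_K(\lambda)$ density is $\sum_jw_jf_{K+2j}$, with Poisson$(\lambda/2)$ weights $w_j$. Write it as $Lf_K$. Since $f_{K+2j}(x)/f_K(x)$ is proportional to $x^j$, the function $L$ is convex, $L'(0)>0$, and
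$$qL'(q)f_K(q)=\sum_jjw_jf_{K+2j}(q)=\frac\lambda2\sum_jw_jf_{K+2j+2}(q)=\frac\lambda2\mathcal P'(\lambda).$$
Hence
$$q^2L'(q)f_K(q)/K^2=\kappa\lambda\mathcal P'(\lambda).\tag{6}$$
For standard normal $\boldsymbol Z$, conditioning on $T$ gives
$$\mathbb E\big[\tfrac12\{(\boldsymbol o_\ell^{\rm T}\boldsymbol Z)^2-p_\ell\}\mathbb 1\{T>x\}\big]=p_\ell\,xf_K(x)/K.\tag{7}$$
We also use the following inequality for real $a$ and $b$:
$$(a-b)_+\le a_+-b\,\mathbb 1\{a>0\}+|b|\,\mathbb 1\{|a|\le|b|\}.\tag{8}$$

### Proof of Theorem 3.1

We need two lemmas. The first describes the calibrated test.

**Lemma 1.** *There are $C_0,\epsilon_0>0$, depending only on $K$ and $\alpha$, such that test (2) is valid whenever $\epsilon\le\epsilon_0$. Let $\hat x$ be the right side of (2), and let $\boldsymbol y$ be the true log-variances. If $u$ is bounded and has four bounded derivatives within distance one of $x(\boldsymbol y)$, then*
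$$\mathbb E\,u(\hat x)=u+\Big(u''-u'\frac{F_{xx}}{F_x}\Big)\sum_\ell\frac{x_\ell^2}{\nu_\ell}+O(\epsilon^2).\tag{9}$$
*On the right, $u,u',u''$ are evaluated at $x(\boldsymbol y)$. The remainder depends only on $K$, $\alpha$ and the bounds on $u$.*

*Proof.* We have $F(\boldsymbol y,x)=F(\boldsymbol y-x\mathbf 1,0)$. Differentiating the normal density under the integral bounds each partial derivative of $F$ by a constant that depends only on its order and on $K$.

Next we bound $F_x$ away from zero. Put $N(\boldsymbol s)=\|(e^{y_\ell/2}s_\ell)_\ell\|$. Let $N_0$ be its maximum on the unit sphere, attained at $\boldsymbol s_0$. A supporting hyperplane at $\boldsymbol s_0$ gives $N_0|\boldsymbol s_0^{\rm T}\boldsymbol s|\le N(\boldsymbol s)\le N_0|\boldsymbol s|$. Therefore
$$\chi^2_{1,1-\alpha}\le e^{x(\boldsymbol y)}/N_0^2\le\chi^2_{K+1,1-\alpha}.$$
Let $\boldsymbol U$ be uniform on the sphere and put $S=e^{x(\boldsymbol y)}/N(\boldsymbol U)^2$. Polar coordinates give $-F_x=\mathbb E\{Sf_{K+1}(S)\}$. On the event $|\boldsymbol s_0^{\rm T}\boldsymbol U|\ge1/2$, the variable $S$ lies in a fixed compact subset of $(0,\infty)$. Thus $-F_x\ge c$.

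By implicit differentiation, each derivative of $x(\cdot)$ of positive order is bounded. Consequently $\psi$ and its derivatives are $O(\epsilon)$. These bounds are uniform in $\boldsymbol y$ and in the seminorm.

The errors $\hat y_\ell-y_\ell$ are independent and distributed as $\log(\chi^2_{\nu_\ell}/\nu_\ell)$. They have mean $-1/\nu_\ell+O(\nu_\ell^{-2})$, variance $2/\nu_\ell+O(\nu_\ell^{-2})$ and $j$th cumulant $O(\nu_\ell^{1-j})$. For $\tau=x(\hat{\boldsymbol y})+\psi(\hat{\boldsymbol y})-x(\boldsymbol y)$, Taylor's theorem therefore gives
$$\mathbb E\tau=-\frac{F_{xx}}{F_x}\sum_\ell\frac{x_\ell^2}{\nu_\ell}+O(\epsilon^2),\qquad\mathbb E\tau^2=2\sum_\ell\frac{x_\ell^2}{\nu_\ell}+O(\epsilon^2),$$
while $\mathbb E\tau^3$ and $\mathbb E\tau^4$ are $O(\epsilon^2)$. Expanding $u$ to third order proves (9) for $C_0=0$, and then for any fixed $C_0$.

Finally, $\boldsymbol X$ and $\hat{\boldsymbol y}$ are independent, so the null rejection probability is $\mathbb EF(\boldsymbol y,\hat x)$. When $C_0=0$, (9) bounds it by $\alpha+C\epsilon^2$. Adding $C_0\epsilon^2$ to the threshold changes it by
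$$C_0\epsilon^2\{F_x+O(\epsilon^{1/2}+C_0\epsilon^2)\}.$$
Since $F_x\le-c$, validity follows on choosing $C_0$ large and then $\epsilon_0$ small. ∎

The second lemma compares the alternative with a null distribution whose ICCs are slightly larger. The use of a null with inflated variance goes back to Lehmann and Stein (1948). Until the end of the Appendix, expectations involving $L$, $J$ or $R$ are taken at $\boldsymbol\theta=\mathbf 0$ and the planning ICCs.

**Lemma 2.** *Let $\Gamma(\boldsymbol v)\le\bar\Gamma$. Let $0\le h_\ell\le C_1/m_\ell$, with $h_\ell=0$ whenever $n_\ell<2$, and suppose that $h=\sum_\ell h_\ell$ and $1/m$ are sufficiently small. For a compactly supported probability measure $G$ on $\mathbb R^K$, put*
$$L_G=\int\exp(\boldsymbol\mu^{\rm T}\boldsymbol Z-|\boldsymbol\mu|^2/2)\,dG(\boldsymbol\mu).$$
*If a valid test has power at least $1-\beta$ whenever $\boldsymbol\mu(\boldsymbol\theta)$ lies in the support of $G$, then for every $c_*>0$,*
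$$1-\beta-c_*\alpha\le\mathbb E(L_G-c_*JR)_+.\tag{10}$$
*Here $J>0$ is a function of $\boldsymbol Z$. With $J_1=\frac12\sum_\ell h_\ell\{(\boldsymbol o_\ell^{\rm T}\boldsymbol Z)^2-p_\ell\}$, it satisfies*
$$|J-1|\le Che^{T/8},\qquad|J-1-J_1|\le Ch^2e^{T/8}.\tag{11}$$
*The variable $R>0$ is independent of $\boldsymbol Z$ and has mean one. With $\zeta=h^2+\sum_\ell m_\ell^2h_\ell^2/m$, it satisfies*
$$\mathbb E(R-1)^2=\tfrac12\sum_\ell\nu_\ell h_\ell^2+O(\zeta),\qquad\mathbb E(R-1)^j=O(\zeta)\quad(j=3,4).\tag{12}$$

*Proof.* Take the null distribution with $\boldsymbol\theta=\mathbf 0$ in which $\rho_\ell$ is increased by $h_\ell m_\ell V_\ell/(1-1/n_\ell)$ whenever $h_\ell>0$. This increase is $O(h_\ell m_\ell/m)=O(1/m)$, so the new ICCs are below one. It multiplies $V_\ell$ by $1+h_\ell$ and the scale of $W_\ell$ by $1+O(h_\ell m_\ell/m)$.

Let $J$ and $R$ be the resulting likelihood ratios of $\boldsymbol Z$ and of $(\hat{\boldsymbol V},\boldsymbol W)$. The new covariance of $\boldsymbol Z$ is $\mathbf I+\sum_\ell h_\ell\boldsymbol o_\ell\boldsymbol o_\ell^{\rm T}$. Expanding the normal density gives (11).

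If the scale of a $\chi^2_d$ variable is multiplied by $1+g$, with $|g|$ small, the $j$th moment of the likelihood ratio is
$$(1+g)^{-(j-1)d/2}\{1-(j-1)g\}^{-d/2}=\exp\Big\{\binom j2\frac{dg^2}2+O(d|g|^3)\Big\}.$$
Each $W_\ell$ has at most $m\eta$ degrees of freedom. Hence
$$\mathbb ER^j=1+\binom j2\cdot\frac12\sum_\ell\nu_\ell h_\ell^2+O(\zeta),\qquad j\le4,$$
which gives (12).

Let $\varphi$ be the given test, and put
$$\varphi_N=\frac1{2N}\int_{-N}^N\varphi\big(\boldsymbol X+(s-X_0)\mathbf 1,\hat{\boldsymbol V},\boldsymbol W\big)\,ds.$$
This is a function of $(\boldsymbol Z,\hat{\boldsymbol V},\boldsymbol W)$. It differs by at most $|X_0|/N$ from the same average with $s$ in place of $s-X_0$, and that average inherits the level and power guarantees of $\varphi$. Thus
$$1-\beta-c_*\alpha\le\mathbb E\{\varphi_N(L_G-c_*JR)\}+o(1)\qquad(N\to\infty),$$
and (10) follows. ∎

When $h=0$, the argument needs no condition on the design and uses the level only at the planning ICCs. Take $G$ uniform on the sphere $|\boldsymbol\mu|^2=\phi_{\min}$, so that $L_G=L(T)$, and take $c_*=L(q)$. Then (10) gives the classical bound
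$$\phi_{\min}\ge\phi^*\quad\text{for every adequate design.}\tag{13}$$

We can now prove the theorem.

**Part I: sufficiency.** Take $\|\boldsymbol X\|^2=T$. At the planning variances, $x(\boldsymbol y)=\log q$ and $F_x=-qf_K(q)$. Equation (7) then gives $x_\ell=p_\ell/K$.

For $u(x)=\Pr\{\chi^2_K(\lambda)>e^x\}$ we have $u'=L(e^x)F_x$. Therefore $u''-u'F_{xx}/F_x=-q^2L'(q)f_K(q)$ at $x=\log q$. By (6) and (9), the power at NCP $\lambda\in[\phi^*,2\phi^*]$ is
$$\mathcal P(\lambda)-\kappa\lambda\mathcal P'(\lambda)D+O(\epsilon^2)=\mathcal P\{\lambda(1-\kappa D)\}+O(\epsilon^2).$$
At $\lambda=\phi^*/(1-\kappa D-C\epsilon^2)$ this is at least $1-\beta$, provided $C$ is large and $\epsilon_0$ is small. The power increases with $\lambda$, because the threshold is independent of $T$. This proves (i).

**Part II: necessity.** For real numbers $k_\ell\ge m_\ell$, put $D_k=\sum_\ell p_\ell^2/k_\ell$ and $\epsilon_k=\sum_\ell1/k_\ell$. With $\lambda=\phi_{\min}$, we claim that
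$$\phi^*/\lambda\le1-\kappa D_k+C(\epsilon_k^2+1/m).\tag{14}$$
By (13), and by enlarging $C$, we may assume that $\epsilon_k$ and $1/m$ are small and that $\lambda\in[\phi^*,2\phi^*]$.

Apply Lemma 2 with $G$ uniform on $|\boldsymbol\mu|^2=\lambda$, with $c_*=L(q)$, and with
$$h_\ell=\frac{2qL'(q)}{Kc_*}\,\frac{p_\ell}{k_\ell}\,\mathbb 1\{n_\ell\ge2\}.$$
Then $\zeta=O(\epsilon_k^2+1/m)$. An arm with $n_\ell<2$ has $\pi_\ell\ge t_\ell/2\ge c$, so such arms contribute only $O(1/m)$ to $D_k$.

We condition on $R=r$. Put
$$N(r)=\mathbb E\{L(T)-c_*r\}_+,\qquad\tilde N(r)=\mathbb E\{L(T)-c_*rJ\}_+.$$
For $r$ in a fixed neighbourhood of one, $q_r=L^{-1}(c_*r)$ lies in $[q/2,2q]$ and is smooth in $r$. There $N'(r)=-c_*\Pr(T>q_r)$, and
$$N(1)=\mathcal P(\lambda)-c_*\alpha,\qquad N''(1)=c_*^2f_K(q)/L'(q).$$

Use (8) with $a=L(T)-c_*r$ and $b=c_*r(J-1)$. Since $|a|\ge L'(0)|T-q_r|$, the last term of (8) has expectation at most
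$$Ch\,\mathbb E\big[e^{T/8}\mathbb 1\{|T-q_r|\le Che^{T/8}\}\big].$$
This is $O(h^2)$. Indeed, on $T\le3q$ the indicator confines $T$ to an interval of length $O(h)$ around $q_r$, and on $T>3q$ it is at most $Che^{T/8}$. Together with (7) and (11), this gives
$$\tilde N(r)\le N(r)-\frac{c_*r\,q_rf_K(q_r)}K\sum_\ell h_\ell p_\ell+Ch^2.$$
Expand at $r=1$ and use $h(r-1)^2\le h^2+(r-1)^4$. For some bounded coefficients $d_1$ and $d_3$,
$$\begin{aligned}\tilde N(r)\le{}&N(1)-\frac{c_*qf_K(q)}K\sum_\ell h_\ell p_\ell+d_1(r-1)+\frac{N''(1)}2(r-1)^2\\&+d_3(r-1)^3+C\{h^2+(r-1)^4\}.\end{aligned}$$
Since $\tilde N\le1$, this holds for all $r>0$ after enlarging $C$. Averaging over $R$, and using (10), (12), $\nu_\ell\le k_\ell$ and (6), we obtain
$$\begin{aligned}1-\beta&\le\mathcal P(\lambda)-\frac{c_*qf_K(q)}K\sum_\ell h_\ell p_\ell+\frac{c_*^2f_K(q)}{4L'(q)}\sum_\ell k_\ell h_\ell^2+O(\epsilon_k^2+1/m)\\&=\mathcal P(\lambda)-\kappa\lambda\mathcal P'(\lambda)D_k+O(\epsilon_k^2+1/m)\\&=\mathcal P\{\lambda(1-\kappa D_k)\}+O(\epsilon_k^2+1/m).\end{aligned}$$
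This proves (14), because $\mathcal P'$ is bounded away from zero on compact sets.

Taking $k_\ell=m_\ell$ gives the first inequality in (3). For the second, take $k_\ell=\max(m_\ell,k_0)$. If the constant $k_0$ is large, then $p_\ell\ge c$ implies $\kappa D_k-C\epsilon_k^2\ge c\epsilon_k\ge c\epsilon/k_0$. ∎

### Proof of Theorem 3.2 and Corollary 3.2.1

Since $\phi^*/\phi_{\min}=\Gamma(\boldsymbol v)/(m\gamma)$, Theorem 3.1 compares $m$ with
$$\mathcal M=\frac{\Gamma(\boldsymbol v)}\gamma+\kappa\sum_\ell\frac{p_\ell^2}{\pi_\ell}.$$
Expanding the squares shows that every design satisfies
$$\sum_\ell\omega_\ell v_\ell+\kappa\gamma\sum_\ell\frac{p_\ell^{*2}}{\pi_\ell}=\gamma M+\mathcal E,\qquad\mathcal E=\sum_\ell\frac{(a_\ell-A\pi_\ell)^2}{\pi_\ell}+\sum_\ell\frac{(b_\ell-Bt_\ell/\eta)^2}{t_\ell}.\tag{15}$$

Put $\pi_\ell^\circ=a_\ell/A$ and $v_\ell^\circ=\rho_\ell/\pi_\ell^\circ+(1-\rho_\ell)/t_\ell^*$. We have $0\le a_\ell-\bar a_\ell\le C\delta$ and $a_\ell\ge c\delta$. Also $\omega_\ell(v_\ell^\circ-v_\ell^*)=\bar a_\ell^2A/a_\ell-\bar a_\ell\bar A$. It follows that, uniformly in $\boldsymbol\rho$,
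$$\pi_\ell^\circ\ge c\delta,\qquad|\boldsymbol v^\circ-\boldsymbol v^*|\le C\delta,\qquad0\le M-m_{\rm MM}\le C/\delta.\tag{16}$$

**Part I: the corrected design.** Let $m\ge M$, so that $m\ge c/\delta^2$. By Step 1 and (16), $\pi_\ell=\pi_\ell^\circ\{1+O(\delta)\}$. Hence $\epsilon=O(\delta)$, $m\epsilon^2=O(1)$, and
$$v_\ell^*-\rho_\ell/\pi_\ell=(1-\rho_\ell)/t_\ell^*+O(\delta).$$

In Step 2, $\sum_\ell t_\ell$ decreases strictly from $\infty$ to $0$ over the range of $z$ on which all denominators are positive. It equals $\eta+O(\delta)$ at $z=1$, and its derivative near that point is at most $-c$. Thus $z=1+O(\delta)$ and $t_\ell=t_\ell^*+O(\delta)$. Together with $|\pi_\ell-\pi_\ell^\circ|<1/m$, this gives $\mathcal E=O(\delta^2)$.

By construction $\boldsymbol v=z\boldsymbol v^*$. Therefore $p_\ell=p_\ell^*$ and, by (1), $\Gamma(\boldsymbol v)=\sum_\ell\omega_\ell v_\ell$. Equation (15) now gives $\mathcal M=M+O(1)$. The condition of Theorem 3.1(i) is $m\ge\mathcal M+Cm\epsilon^2$, so (i) follows.

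**Part II: arbitrary designs.** Consider an adequate design with $m\le m_{\rm MM}+C_2/\delta$, where $C_2$ is fixed. By (16), this covers the designs in (ii) and (iii). By (13), $\Gamma(\boldsymbol v)\le m\gamma\le C$ and $m\ge m_{\rm MM}$.

The second inequality in (3) gives $cm\epsilon\le m-m_{\rm MM}+C$. Hence
$$\sum_\ell1/\pi_\ell=m\epsilon=O(1/\delta),\qquad\epsilon=O(\delta).\tag{17}$$
The first inequality in (3) then gives $m\ge\mathcal M-C$.

It remains to replace $p_\ell$ by $p_\ell^*$. We have
$$v_\ell-v_\ell^\circ=\frac{\rho_\ell(a_\ell-A\pi_\ell)}{a_\ell\pi_\ell}+\frac{(1-\rho_\ell)(b_\ell-Bt_\ell/\eta)}{b_\ell t_\ell}.$$
The square of each term is at most $v_\ell\mathcal E/\omega_\ell$. With (16), this gives $|p_\ell^2-p_\ell^{*2}|\le C(\sqrt{\mathcal E}+\delta)$. Combining (15), (17) and $\Gamma(\boldsymbol v)\ge\sum_\ell\omega_\ell v_\ell$, we obtain
$$m\ge M+\frac{\mathcal E}\gamma-\frac{C\sqrt{\mathcal E}}\delta-C\ge M+\frac{\mathcal E}{2\gamma}-C.$$
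This proves (ii). If $m\le M+C_1$, then $\mathcal E=O(\delta^2)$. Thus $A^2(m_\ell-m\pi_\ell^\circ)^2\le m\,m_\ell\,\mathcal E=O(m_\ell)$, which is (iii).

For the corollary, fix $\boldsymbol\rho$. Then $a_\ell=p_\ell^*\sqrt{\kappa\gamma}$ for $\ell\in\mathcal Z$, and $a_\ell=\bar a_\ell+O(\gamma)$ otherwise. Substitute these values into (4) and (iii), and use $\bar A^2/\gamma=w\,m_{\rm MM}$. ∎

### Proof of Theorem 3.3

We may assume $m\le M'=m_{\rm MM}+O(1/\delta)$. Then (17) holds and $\lambda=\phi_{\min}\in[\phi^*,2\phi^*]$.

Put $\xi_\ell=\hat V_\ell/V_\ell-1$ and $\boldsymbol U=\boldsymbol Z/|\boldsymbol Z|$. The statistic $\hat Q$ is the Wald form
$$\hat Q=\boldsymbol Z^{\rm T}\Big(\mathbf I+\sum_\ell\xi_\ell\boldsymbol o_\ell\boldsymbol o_\ell^{\rm T}\Big)^{-1}\boldsymbol Z.$$
The test therefore rejects when $T$ exceeds a threshold $\tau$ that depends only on $(\boldsymbol U,\boldsymbol\xi)$. The event $\max_\ell|\xi_\ell|\le1/2$ has probability $1-O(\epsilon^2)$, and on it
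$$\tau-q=q\sum_\ell\xi_\ell(\boldsymbol o_\ell^{\rm T}\boldsymbol U)^2+O(|\boldsymbol\xi|^2+\epsilon).$$

Consider the null, and the uniform mixture over $|\boldsymbol\mu|^2=\lambda$. Under both, $T$ is independent of $(\boldsymbol U,\boldsymbol\xi)$, and this pair has the same law. With $c_*=L(q)$ and $\Psi(x)=\int_x^\infty(L-c_*)f_K$, it follows that $1-\beta-c_*\alpha\le\mathbb E\Psi(\tau)$.

The function $\Psi$ is bounded, with $\Psi'(q)=0$ and $\Psi''(q)=-L'(q)f_K(q)$. Moreover, $\mathbb E\xi_\ell^2=2/\nu_\ell$ and $\mathbb E(\boldsymbol o_\ell^{\rm T}\boldsymbol U)^4=3p_\ell^2/\{K(K+2)\}$. Taylor's theorem and (6) give
$$1-\beta\le\mathcal P(\lambda)-\kappa'\lambda\mathcal P'(\lambda)D+O(\epsilon^{3/2}).$$
Therefore
$$m\ge\Gamma(\boldsymbol v)/\gamma+\kappa'\sum_\ell p_\ell^2/\pi_\ell-O(\delta^{-1/2}).$$
The last step of Part II of the preceding proof, with $\kappa'$ in place of $\kappa$, gives $m\ge M'-O(\delta^{-1/2})$. ∎

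### Proof of Theorem 4.1

The function $\mathcal D$ is homogeneous of degree one. It is nondecreasing in each coordinate, because independent noise can be added to $\boldsymbol X$. Furthermore,
$$c\,\Gamma(\boldsymbol V)\le\mathcal D(\boldsymbol V)\le\phi^*\Gamma(\boldsymbol V).\tag{18}$$
The upper bound comes from the chi-square test. The lower bound is the Neyman–Pearson bound against a single alternative of smallest NCP.

We use two standard facts. Marginals of log-concave functions are log-concave (Prékopa, 1973). For a symmetric convex set, its probability under $N(s\boldsymbol\mu,\mathbf I)$ is nonincreasing in $s\ge0$ (Anderson, 1955).

**Lemma 3.** *Let $\Gamma(\boldsymbol v)\le\bar\Gamma$, and let $m$ be sufficiently large.*

*(i) If $\epsilon$ is sufficiently small and $\delta^2\ge(1+C\epsilon)\mathcal D(\boldsymbol V)$, then the design is weakly adequate.*

*(ii) If the design is weakly adequate and $n_\ell\ge2$, then $\delta^2\ge(1+c/m_\ell)\mathcal D(\boldsymbol V)$.*

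*Proof.* We first describe the best test for known $\boldsymbol V$. For $d>0$, let $\mathcal K_d$ be the compact symmetric set of vectors $\boldsymbol\mu(\boldsymbol\theta)$ for which $\boldsymbol\theta$ has range $d$.

The level-$\alpha$ tests based on $\boldsymbol Z$, and the priors on $\mathcal K_d$, form convex weak-* compact sets. Average power is bilinear and separately continuous on them. The minimax theorem (Sion, 1958) therefore gives a maximin test and a least favourable prior $G$. We may take $G$ symmetric, because the best average power is convex in $G$ and invariant under reflection.

By the Neyman–Pearson lemma, the maximin test has acceptance region $\mathcal A=\{L_G\le c_*\}$, where
$$L_G(\boldsymbol z)=\int\cosh(\boldsymbol\mu^{\rm T}\boldsymbol z)e^{-|\boldsymbol\mu|^2/2}\,dG(\boldsymbol\mu).$$
This set is symmetric and convex, and has null probability $1-\alpha$. By Anderson's theorem and Lemma 2 with $h=0$, the test is maximin over all of $\Delta_d$.

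The maximin power is continuous in $d$, so it equals $1-\beta$ when $d^2=\mathcal D(\boldsymbol V)$. Fix this $d$. Then
$$\mathbb E(L_G-c_*)_+=1-\beta-c_*\alpha,\tag{19}$$
and (18) gives $c\le|\boldsymbol\mu|\le C$ on $\mathcal K_d$.

**Part I: sufficiency.** Use test (2), taking for $\|\boldsymbol X\|$ the gauge of $\mathcal A$ evaluated at $\boldsymbol Z$. Then $x(\boldsymbol y)=0$ at the planning variances. Let $\Pi(\boldsymbol\mu,x)$ be the probability of $e^{x/2}\mathcal A$ under $N(\boldsymbol\mu,\mathbf I)$. For bounded $\boldsymbol\mu$ and $|x|\le1$, its $x$-derivatives are bounded, as one sees by differentiating the density of $e^{-x/2}\boldsymbol Z$.

Let $\boldsymbol\mu\in\mathcal K_d$ and $1\le s\le2$. By (9) and log-concavity in $s$, the acceptance probability at $s\boldsymbol\mu$ is
$$\Pi(s\boldsymbol\mu,0)+O(\epsilon)\le\beta\{\beta/(1-\alpha)\}^{s-1}+O(\epsilon).$$
This is at most $\beta$ at $s=1+C\epsilon$, for $C$ large. Anderson's theorem extends the bound to all larger $s$, which proves (i).

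**Part II: necessity.** We need two uniform estimates. The first is
$$c\le c_*\le1/\alpha,\qquad\Pr(|L_G-c_*|\le x)\le Cx\quad(x>0).\tag{20}$$
The upper bound on $c_*$ is Markov's inequality. For a principal unit eigenvector $\boldsymbol u$ of $\int\boldsymbol\mu\boldsymbol\mu^{\rm T}dG$, we have $L_G(\boldsymbol z)-L_G(\mathbf 0)\ge c(\boldsymbol u^{\rm T}\boldsymbol z)^2$. Since $\mathcal A$ has probability $1-\alpha$, this forces $g:=c_*-L_G(\mathbf 0)\ge c$. For $0<x\le1/2$, convexity gives
$$\{|L_G-c_*|<gx\}\subset(1+x)\mathcal A\setminus(1-x)\mathcal A.$$
The last set has probability $O(x)$, by the bound on the derivative of $\Pi$. This proves (20).

For the second estimate, put $\xi=\boldsymbol o_\ell^{\rm T}\boldsymbol Z/\sqrt{p_\ell}$. We claim that
$$\mathbb E[(\xi^2-1)\mathbb 1\{\boldsymbol Z\notin\mathcal A\}]\ge c.\tag{21}$$
By Prékopa's theorem, $f(x)=\Pr(\boldsymbol Z\notin\mathcal A\mid\xi=x)$ is even and nondecreasing in $|x|$. Thus, almost everywhere, $f(x)=f(0)+\int\mathbb 1\{|x|>z\}\,d\sigma(z)$ for a measure $\sigma$ on $[0,\infty)$ of mass at most one.

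The alternative in which only arm $\ell$ is shifted, by $d$, moves $\xi$ by some $t\le C$ and leaves the orthogonal component of $\boldsymbol Z$ unchanged. The power there is at least $1-\beta$, so
$$\int\{\Pr(|\xi+t|>z)-\Pr(|\xi|>z)\}\,d\sigma(z)\ge1-\alpha-\beta.$$
The integrand tends to zero as $z\to0$ and as $z\to\infty$, uniformly in $t\le C$. Hence $\sigma$ gives mass at least $(1-\alpha-\beta)/2$ to a fixed compact subset of $(0,\infty)$. The left side of (21) equals $\int2z\Phi'(z)\,d\sigma(z)$, where $\Phi$ is the standard normal distribution function. This proves (21).

Now let the design be weakly adequate, so that $s=\delta/d\ge1$. Apply Lemma 2 to the prior $G$ dilated by $s$. Perturb only arm $\ell$, with $h=h_\ell=h_0/m_\ell$ for a small constant $h_0$. The dilation changes $L_G$ by at most $C(s-1)$ in $L^1$. By (8), (10) and (19),
$$0\le C(s-1)-c_*\mathbb E[(J-1)\mathbb 1\{\boldsymbol Z\notin\mathcal A\}]+c_*\mathbb E\big[|JR-1|\,\mathbb 1\{|L_G-c_*|\le c_*|JR-1|\}\big].$$
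The middle term is at most $-ch+Ch^2$, by (11), (20) and (21).

For the last term, write $|JR-1|\le Y_1+Y_2$ with $Y_1=|R-1|$ and $Y_2=R|J-1|$. That term is at most
$$C\sum_{i=1}^2\mathbb E\big[Y_i\,\mathbb 1\{|L_G-c_*|\le2c_*Y_i\}\big].$$
By independence, (20) and (12), the first summand is at most $C\,\mathbb EY_1^2\le Cm_\ell h^2=Ch_0h$. For the second, split according to whether $Y_2\le h^{2/3}$. Using (20) and $\mathbb EY_2^2=O(h^2)$, it is $O(h^{4/3})$.

Altogether, $C(s-1)\ge h(c-Ch_0-Ch^{1/3})$. Since $h\le h_0$, a small enough $h_0$ gives $s-1\ge c/m_\ell$. This proves (ii). ∎

We now prove the theorem. Note that $\sqrt{m_{\rm R}}$ is a constant multiple of $1/\delta$.

**Part I: upper bound.** Choose $(\boldsymbol\pi,\boldsymbol t)$ with $\mathcal D(\boldsymbol v)\le(1+\delta)\mathcal D^*$. For $m\ge m_{\rm R}$, replace $\pi_\ell$ by $(1-\delta)\pi_\ell+\delta/(K+1)$, round to multiples of $1/m$ with sum one, and keep $\boldsymbol t$. Each $v_\ell$ grows by a factor of at most $1+C\delta$, and $\epsilon=O(\delta)$. By (18) and Lemma 3(i), the design is weakly adequate once $m\ge(1+C\delta)m_{\rm R}$.

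**Part II: lower bound.** Consider a weakly adequate design with $m\le m_{\rm R}+C_1\sqrt{m_{\rm R}}$. Then $\mathcal D(\boldsymbol v)\le m\delta^2$, so (18) gives $\Gamma(\boldsymbol v)\le C$. In particular every $t_i$ lies in $[c,\eta]$.

Take arms $\ell$ and $j$ with $\rho_\ell=0$ and $\rho_j>0$. Moving half of $\pi_\ell$ to arm $j$, with $\boldsymbol t$ fixed, leaves $v_\ell$ unchanged and lowers $v_j$ by at least $\rho_j\pi_\ell/2$. Next take a sufficiently small constant multiple of $\pi_\ell$ from $t_j$ and share it equally among the other arms. After both changes, every $v_i$ is at most $1-c\pi_\ell$ times its original value. Monotonicity and homogeneity of $\mathcal D$ give
$$\mathcal D(\boldsymbol v)\ge(1+c\pi_\ell)\mathcal D^*.$$
Hence $\pi_\ell=O(\delta)$, and so $n_\ell=t_\ell/\pi_\ell\ge2$ for small $\delta$. Lemma 3(ii) now yields $m\ge m_{\rm R}(1+c\pi_\ell)(1+c/m_\ell)$. Therefore
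$$m-m_{\rm R}\ge c\Big(m_\ell+\frac{m_{\rm R}}{m_\ell}\Big)\ge2c\sqrt{m_{\rm R}}.$$
This is the lower bound on $m$. Since $m-m_{\rm R}\le C_1\sqrt{m_{\rm R}}$, the first inequality also gives both bounds on $m_\ell$. ∎
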